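# A smoothness threshold for derivative-free iterative regularization of monotone equations under range invariance

Claude

*Autonomous unpublished manuscript*

**Abstract:** George and Nair [5] analysed a derivative-free iteration for Lavrentiev regularization whose step size does not depend on the regularization parameter $\alpha$. We ask whether $\alpha$ can then be set to zero. We consider cocoercive operators whose derivative is self-adjoint at the initial guess and satisfies there, together with its adjoint, a range invariance condition with constant $q<1$. This includes the setting of [5]. Let
$$\nu_*(q)=\frac12+\frac{\sqrt{1-q^2}}{1+\sqrt{1-q^2}}.$$
Under a Hölder source condition of order $p<\nu_*(q)$, the iteration with $\alpha=0$ and the discrepancy principle attains the rate $\delta^{p/(1+p)}$, with no logarithmic factor in the number of steps. For $\nu_*(q)<p\le1$ there are problems in the class for which no stopping rule gives this rate with $\alpha=0$. If all derivatives are self-adjoint, the threshold remains below $1$ for every $q>0$ and equals $1-q^2/8+O(q^{5/2})$ as $q\to0$.

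**Keywords:** Derivative-free iteration, monotone operator, Lavrentiev regularization, range invariance, saturation, discrepancy principle

**MSC 2020:** 47H05, 47J06, 65J15, 65J20

## 1 Introduction

This paper concerns the stable solution of an ill-posed equation
$$F(x)=y, \tag{1.1}$$
where $X$ is a real Hilbert space and the nonlinear operator $F:D(F)\subseteq X\to X$ is monotone, that is,
$$\langle F(x)-F(z),x-z\rangle\ge0\quad\text{for all }x,z\in D(F).$$
We fix a solution $x^\dagger$ of (1.1) and an initial guess $x_0$. The available data $y^\delta$ satisfy $\|y-y^\delta\|\le\delta$.

Lavrentiev regularization (see [14]) replaces (1.1) by $F(x)+\alpha(x-x_0)=y^\delta$ with $\alpha>0$. Semenova [11] solved this equation by the iteration
$$x^\delta_{n+1,\alpha}=x^\delta_{n,\alpha}-\beta\big[F(x^\delta_{n,\alpha})+\alpha(x^\delta_{n,\alpha}-x_0)-y^\delta\big],\qquad x^\delta_{0,\alpha}=x_0, \tag{1.2}$$
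with a step size $\beta$ that tends to zero with $\alpha$. George and Nair [5] showed that $\beta$ can be kept fixed when the derivatives of $F$ are self-adjoint. As in [12], they placed both the nonlinearity condition and the source condition at $x_0$. For $x_0-x^\dagger$ in the range of $F'(x_0)^p$, $0<p\le1$, their result gives the error $O(\delta^{p/(1+p)})$ with
$$\alpha=\delta^{1/(1+p)},\qquad n\sim p\,\frac{\log(1/\alpha)}{\beta\alpha}. \tag{1.3}$$

Once $\beta$ is fixed, (1.2) also makes sense for $\alpha=0$. If $F$ is linear and self-adjoint, spectral calculus shows that $\alpha=0$ and $n\sim\delta^{-1/(1+p)}$ give the same rate, for every $p>0$. It is therefore natural to ask whether the penalty and the logarithm in (1.3) are needed for nonlinear $F$.

We show that the answer depends on the constant $q\in[0,1)$ of the nonlinearity condition, through the number
$$\nu_*(q):=\frac12+\frac{\sqrt{1-q^2}}{1+\sqrt{1-q^2}}. \tag{1.4}$$
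We work under Assumption 2.1 below, which reduces to the hypotheses of [5] on $F$ when all derivatives are self-adjoint. Our results are the following.

1. If $p<\nu_*(q)$, neither the penalty nor the logarithm is needed, and the discrepancy principle finds a suitable stopping index (Theorems 4.1 and 4.2).
2. If $\nu_*(q)<p\le1$, the penalty cannot be dropped in general. The factor $p$ in the step count (1.3) can be replaced by any number larger than $p-\nu_*(q)$, and in general by no number smaller than $p-\nu_*(q)$ (Theorem 4.1 and Corollary 5.4).
3. For every $q\in(0,1)$ there is a problem satisfying all hypotheses of [5], with $x_0-x^\dagger$ an eigenvector of $F'(x_0)$, for which (1.2) reaches the error $O(\sqrt\delta)$ only with $\alpha>0$ and $n\ge c\,\delta^{-1/2}\log(1/\delta)$ (Corollary 5.4).

Thus the iteration without penalty, which does not saturate for linear problems, can saturate earlier than Lavrentiev's method. We do not decide whether the penalty can be dropped at $p=\nu_*(q)$. In the subclass with self-adjoint derivatives we do not find the exact threshold, but we show that it lies in $[\nu_*(q),1)$ and differs from $\nu_*(q)$ by $O(q^{5/2})$.

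Among related works, Hoang and Ramm [7] proved convergence of (1.2) with a slowly decreasing sequence in place of $\alpha$. Plato and Hofmann [10] used a projected form of (1.2) with a fixed step size for cocoercive operators. Rates for Newton-type versions of Lavrentiev's method are given in [9] and, for self-adjoint derivatives, in [13]. All these methods retain the penalty. The Landweber iteration studied by Hanke, Neubauer and Scherzer [6] has no penalty. However, it uses the adjoint of the derivative, and the rates in [6] rest on a condition whose constant tends to zero as $x\to x^\dagger$. For a condition placed at $x_0$ the constant does not tend to zero, and this is the origin of the threshold.

Section 2 contains the assumptions and the basic properties of (1.2). In Section 3 we prove an error estimate which is uniform in $\alpha\ge0$, and in Section 4 we derive stopping rules from it. Section 5 contains the examples.

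## 2 The method and its convergence

Let $r_0:=\|x_0-x^\dagger\|$, and let $B$ be a closed ball with center $x_0$ and radius $r\ge2(r_0+1)$. We suppose that $B\subseteq D(F)$ and that $F$ is Fréchet differentiable at every point of $B$. We write $A:=F'(x_0)$. The next two assumptions are in force throughout Sections 2–4.

**Assumption 2.1.** The operator $A$ is self-adjoint, and there are $\beta_0>0$ and $k_0\ge0$ such that, for all $x\in B$ and $v\in X$,

(i) $\|F'(x)v\|^2\le\beta_0\langle F'(x)v,v\rangle$,

(ii) $\max\{\|(F'(x)-A)v\|,\|(F'(x)^*-A)v\|\}\le k_0\|x-x_0\|\,\|Av\|$,

(iii) $q:=k_0r_0<1$.

**Assumption 2.2.** We have $x_0-x^\dagger=\varphi(A)v_0$ with $\|v_0\|\le1$. Here $\varphi:[0,\infty)\to[0,\infty)$ is continuous and strictly increasing, $\varphi(0)=0$, and $\alpha\varphi(\lambda)\le(\lambda+\alpha)\varphi(\alpha)$ for all $\alpha,\lambda>0$.

We use two classical facts about a bounded operator $T$ and the positive self-adjoint operator $A$. By Douglas' lemma [4], $\|T^*v\|\le\eta\|Av\|$ holds for all $v$ if and only if $T=AR$ with $\|R\|\le\eta$. If, in addition, $\|Tv\|\le\eta\|Av\|$ for all $v$, then the Heinz–Kato inequality [8] gives
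$$|\langle Tv,w\rangle|\le\eta\|A^{1/2}v\|\|A^{1/2}w\|.$$

Suppose that every $F'(x)$ is self-adjoint. Then (i) means $0\le F'(x)\le\beta_0I$. By Douglas' lemma, (ii) is the range invariance condition
$$[F'(x)-F'(x_0)]v=F'(x_0)\Phi(x,x_0,v),\qquad\|\Phi(x,x_0,v)\|\le k_0\|v\|\|x-x_0\|,$$
of [5, Assumption 3.1]. So in this case Assumption 2.1 consists of the hypotheses on $F$ in [5, Theorem 3.4].

**The method:** Fix $a>0$ and, as in [5], let $\beta:=1/(\beta_0+a)$. We consider (1.2) for all $\alpha\in[0,a]$, and write $x_{n,\alpha}$ for the iterates with exact data. Put
$$q_\alpha:=1-\beta\alpha,\qquad\beta_\alpha:=\frac\beta{q_\alpha}\in\Big[\beta,\frac1{\beta_0}\Big],\qquad\sigma_{n,\alpha}:=\beta\sum_{k=0}^{n-1}q_\alpha^k\le\min\Big\{\beta n,\frac1\alpha\Big\}.$$
Then (1.2) reads
$$x^\delta_{n+1,\alpha}=q_\alpha\big[x^\delta_{n,\alpha}-\beta_\alpha F(x^\delta_{n,\alpha})\big]+\beta\alpha x_0+\beta y^\delta. \tag{2.1}$$

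For $x,z\in B$ let $M(x,z)v:=\int_0^1F'(z+t(x-z))v\,dt$. Since $\|F'\|\le\beta_0$ on $B$, we have $F(x)-F(z)=M(x,z)(x-z)$.

**Lemma 2.3.** *Let $M=M(x,z)$ and $\eta=k_0\max\{\|x-x_0\|,\|z-x_0\|\}$. Then, for $v,w\in X$,*

(a) *$\|(I-tM)v\|^2\le\|v\|^2-t\langle Mv,v\rangle\le\|v\|^2$ for $0\le t\le1/\beta_0$,*

(b) *$\|(M-A)v\|\le\eta\|Av\|$, and $M=A(I-R)$ with $\|R\|\le\eta$,*

(c) *$|\langle(M-A)v,w\rangle|\le\eta\|A^{1/2}v\|\|A^{1/2}w\|$.*

*Proof.* By (i) and Jensen's inequality, $\|Mv\|^2\le\beta_0\langle Mv,v\rangle$, which gives (a). Integrating (ii) bounds both $\|(M-A)v\|$ and $\|(M^*-A)v\|$ by $\eta\|Av\|$. Hence (b) and (c) follow from the two facts quoted above. □

The estimates of the next lemma are standard (cf. [5, 14]).

**Lemma 2.4.** *Let $\alpha\in[0,a]$. Then*
$$\|x_{n,\alpha}-x^\dagger\|\le r_0,\qquad\|x_{n,\alpha}-x_{n,0}\|\le2r_0\beta\alpha n.$$
*If $\delta\sigma_{n,\alpha}\le2$, then $x^\delta_{n,\alpha}$ is well defined, lies in $B$, and satisfies $\|x^\delta_{n,\alpha}-x_{n,\alpha}\|\le\delta\sigma_{n,\alpha}$. For $\alpha>0$ the equation $F(x)+\alpha(x-x_0)=y$ has a solution $\bar x_\alpha$ with*
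$$\|\bar x_\alpha-x_0\|\le r_0,\qquad\|\bar x_\alpha-x^\dagger\|\le\frac{\varphi(\alpha)}{1-q}. \tag{2.2}$$

*Proof.* By (2.1) and Lemma 2.3 (a), the iteration map is $q_\alpha$-Lipschitz on $B$. For exact data it moves $x^\dagger$ by $\beta\alpha r_0$, so it maps the closed ball of radius $r_0$ about $x^\dagger$ into itself. On that ball it differs from the map for $\alpha=0$ by at most $2r_0\beta\alpha$. Noise changes the map by at most $\beta\delta$. The statements on the iterates follow by induction.

For $\alpha>0$ the contraction principle gives $\bar x_\alpha$. Monotonicity yields $\langle x_0-\bar x_\alpha,\bar x_\alpha-x^\dagger\rangle\ge0$, whence $\|\bar x_\alpha-x_0\|\le r_0$. By Lemma 2.3 (b),
$$(A+\alpha I)(\bar x_\alpha-x^\dagger)=AR(\bar x_\alpha-x^\dagger)+\alpha\varphi(A)v_0,\qquad\|R\|\le q.$$
Applying $(A+\alpha I)^{-1}$ gives the second estimate in (2.2). □

We set $\bar x_0:=x^\dagger$, so that (2.2) also holds for $\alpha=0$. With $d_n:=x_{n,\alpha}-\bar x_\alpha$ and $M_n:=M(x_{n,\alpha},\bar x_\alpha)$ we have
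$$d_{n+1}=q_\alpha(I-\beta_\alpha M_n)d_n,\qquad\|d_{n+1}\|\le q_\alpha\|d_n\|,\qquad\|d_0\|\le r_0. \tag{2.3}$$
Although $q_\alpha\to1$ as $\alpha\to0$, the convergence $d_n\to0$ is uniform in $\alpha$. The choice of a minimizing index in the following proof is adapted from [6].

**Theorem 2.5.** *For every $\varepsilon>0$ there is $m$, depending only on $\varepsilon,k_0,r_0,\beta_0,a$ and $\varphi$, such that $\|x_{n,\alpha}-\bar x_\alpha\|\le\varepsilon$ for all $n\ge m$ and all $\alpha\in[0,a]$.*

*Proof.* First let $\alpha=0$. Put $s:=(1-q)/2$ and $\omega_n:=\|A^{1/2}d_n\|$. The point $z=x^\dagger+sd_n$ satisfies $k_0\|z-x_0\|\le q+s=1-s$. By monotonicity and Lemma 2.3 (c),
$$\langle M_nd_n,d_n\rangle\ge\langle F(z)-y,d_n\rangle=s\langle M(z,x^\dagger)d_n,d_n\rangle\ge s^2\omega_n^2.$$
Hence Lemma 2.3 (a) gives
$$\beta s^2\sum_{k=l}^{n-1}\omega_k^2\le\|d_l\|^2-\|d_n\|^2\qquad(l\le n). \tag{2.4}$$

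Given $l\ge0$ and $K\ge1$, choose $n\in\{l,\dots,l+K-1\}$ with $\omega_n$ minimal. By (2.4), $\omega_n^2\le r_0^2/(\beta s^2K)$. Lemma 2.3 (c), with $\eta\le2q$, gives $|\langle M_kd_k,d_n\rangle|\le3\omega_k\omega_n$. Therefore
$$\|d_n\|^2=\langle d_l,d_n\rangle-\beta\sum_{k=l}^{n-1}\langle M_kd_k,d_n\rangle\le\langle d_l,d_n\rangle+\frac3{s^2}\big(\|d_l\|^2-\|d_n\|^2\big).$$
Since $d_l=\varphi(A)v_0-\beta\sum_{k<l}M_kd_k$, we also have, for every $t>0$,
$$\langle d_l,d_n\rangle\le\varphi(t)r_0+\varphi(\beta_0)t^{-1/2}\omega_n+3\beta l\sqrt{\beta_0}\,r_0\,\omega_n.$$
Choosing first $t$ small and then $K=K(l)$ large makes this at most $\varepsilon^2/2$. With $\vartheta:=3/(3+s^2)<1$ we obtain
$$\|d_{l+K}\|^2\le\|d_n\|^2\le\vartheta\|d_l\|^2+(1-\vartheta)\varepsilon^2/2.$$
We start at $l=0$ and repeat this step $i$ times, where $\vartheta^ir_0^2\le\varepsilon^2/2$. This proves the claim for $\alpha=0$.

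Now let $m_0$ be the index just obtained for $\varepsilon/2$, and choose $\alpha_1\in(0,a]$ with
$$2r_0\beta\alpha_1m_0+\frac{\varphi(\alpha_1)}{1-q}\le\frac\varepsilon2.$$
For $\alpha\le\alpha_1$, Lemma 2.4 gives $\|d_{m_0}\|\le\varepsilon$. For $\alpha\ge\alpha_1$, (2.3) gives $\|d_n\|\le q_{\alpha_1}^nr_0$. Since $\|d_n\|$ is nonincreasing, the proof is complete. □

## 3 Error estimates under the source condition

With $\nu\in(1/2,1)$ we associate the numbers
$$\gamma:=2-2\nu,\qquad\kappa:=\frac{1-\gamma}{1+\gamma},\qquad\theta:=\sqrt{1-\kappa^2}=\frac{2\sqrt\gamma}{1+\gamma}, \tag{3.1}$$
all of which lie in $(0,1)$. Then $\nu=\nu_*(\theta)$. As $\nu_*$ is strictly decreasing, $\nu<\nu_*(q)$ is equivalent to $q<\theta$.

The next proposition produces the threshold. Inequality (3.3) in its proof is a form of a sharp one-dimensional Caffarelli–Kohn–Nirenberg inequality. See [1] for these inequalities and [2] for proofs by completing a square.

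**Proposition 3.1.** *Let $\nu\in(1/2,1)$ and $0\le q'<\theta$. Let $S$ be self-adjoint with $0\le S\le I$, and let $T_n=I-S(I-R_n)$, where $\|R_n\|\le q'$ and $\|T_n\|\le1$. Then*
$$\|T_{n-1}\cdots T_0S^\nu\|\le C(n+1)^{-\nu}\qquad(n\ge0),$$
*where $C$ depends only on $\nu$ and $q'$.*

*Proof.* Choose $\varepsilon\in(0,1)$ so small that $\Lambda:=(\theta^{-1}+\varepsilon)/(1-\varepsilon)$ satisfies $\Lambda q'<1$. Put $N:=\varepsilon^{-2}$, fix $K\ge0$, and define
$$w_n:=\int_{N+n}^{N+n+1}t^{1-\gamma}\,dt,\qquad\|z\|_w^2:=\sum_{n=0}^Kw_n\|z_n\|^2.$$
We claim that, for $\lambda\in[0,1]$ and real sequences $z,u$,
$$z_0=0,\quad z_{n+1}=(1-\lambda)z_n+\lambda u_n\quad\Longrightarrow\quad\|z\|_w\le\Lambda\|u\|_w. \tag{3.2}$$

The case $\lambda=0$ is trivial. If $\lambda\ge\varepsilon$, we use $z_n=\sum_{j=1}^n\lambda(1-\lambda)^{j-1}u_{n-j}$ and $w_{k+j}\le(1+j/N)w_k$ to get
$$\|z\|_w\le\sum_{j\ge1}\lambda(1-\lambda)^{j-1}\Big(1+\frac jN\Big)\|u\|_w=\Big(1+\frac1{N\lambda}\Big)\|u\|_w\le\Lambda\|u\|_w.$$

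Let $0<\lambda<\varepsilon$ and $\mu:=-\log(1-\lambda)$. Put $u(t):=u_n$ on $[N+n,N+n+1)$, and solve $z'=\mu(u-z)$ with $z(N)=0$. Then $z(N+n)=z_n$, and $|z(t)-z_n|\le\varepsilon|u_n-z_n|$ on that interval. Let $H(t):=1-\kappa+\gamma/(\mu t)>0$. Since $2\kappa\gamma=(1-\kappa)(1-\gamma)$, differentiation gives
$$\frac d{dt}\big[\mu^{-1}t^{1-\gamma}Hz^2\big]=t^{1-\gamma}\big[u^2-\theta^2z^2-(u-Hz)^2\big]$$
almost everywhere. Hence
$$\theta^2\int_N^{N+K+1}t^{1-\gamma}z(t)^2\,dt\le\int_N^{N+K+1}t^{1-\gamma}u(t)^2\,dt. \tag{3.3}$$
By the triangle inequality, $\|z\|_w\le\theta^{-1}\|u\|_w+\varepsilon(\|u\|_w+\|z\|_w)$. This proves (3.2).

The map $u\mapsto z$ in (3.2) is a finite matrix of polynomials in $\lambda$. By the spectral theorem, (3.2) therefore holds for sequences in $X$ with $S$ in place of $\lambda$.

Let $e_n:=T_{n-1}\cdots T_0S^\nu v$. We apply (3.2) with $u_n=R_ne_n$ and $z_n=e_n-(I-S)^nS^\nu v$. Since $w_n\le(N+1)(n+1)^{2\nu-1}$, the number
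$$C_1^2:=\sup_{0<\lambda\le1}\lambda^{2\nu}\sum_{n\ge0}w_n(1-\lambda)^{2n}$$
is finite, and we obtain $\|e\|_w\le C_1\|v\|+\Lambda q'\|e\|_w$. The norms $\|e_n\|$ are nonincreasing, and $\sum_{n\le K}w_n\ge(K+1)^{2\nu}/2$. Thus
$$\|e_K\|\le\frac{\sqrt2\,C_1}{1-\Lambda q'}(K+1)^{-\nu}\|v\|.\qquad\square$$

For $t>0$ put
$$\varphi_\nu(t):=\sup_{0<\lambda\le\beta_0}\varphi(\lambda)\min\{1,(t/\lambda)^\nu\}.$$
If $\varphi(\lambda)/\lambda^\nu$ is nonincreasing, then $\varphi_\nu\le\varphi$. If $\varphi$ is a multiple of $\lambda^p$ with $p\ge\nu$, then $\varphi_\nu(t)=O(t^\nu)$.

Until the end of Section 4, $C$ denotes constants depending only on $\nu,k_0,r_0,\beta_0,a,\varphi$ and the parameters of the stopping rule.

**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold, and let $1/2<\nu<\nu_*(q)$. Then, for all $\alpha\in[0,a]$ and $n\ge1$ with $\delta\sigma_{n,\alpha}\le2$,*
$$\|x^\delta_{n,\alpha}-x^\dagger\|\le\frac{2\varphi(\alpha)}{1-q}+Cq_\alpha^n\,\varphi_\nu(1/n)+\delta\sigma_{n,\alpha}. \tag{3.4}$$

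*Proof.* Fix $q'\in(q,\theta)$ and put $S:=\beta_\alpha A$. By Lemma 2.3 and (2.2), the operators $T_n:=I-\beta_\alpha M_n$ satisfy
$$\|T_n\|\le1,\qquad T_n=I-S(I-R_n),\qquad\|R_n\|\le q+k_0\|d_n\|\le2.$$
By Theorem 2.5 there is $m$, independent of $\alpha$, with $\|R_n\|\le q'$ for $n\ge m$.

Let $V_n:=T_{n-1}\cdots T_0$. Summing $V_{k+1}-V_k=-S(I-R_k)V_k$ gives $V_m=I-SY$ with $\|Y\|\le3m$. Hence
$$V_mS^\nu=S^\nu(I-S^{1-\nu}YS^\nu).$$
Proposition 3.1, applied to $T_m,T_{m+1},\dots$, yields $\|V_nS^\nu\|\le C(n-m+1)^{-\nu}$ for $n\ge m$. Since $\|V_n\|\le1$ and $\beta_\alpha\ge\beta$, it follows that $\|V_nA^\nu\|\le Cn^{-\nu}$ for all $n\ge1$.

Split $v_0=v_1+v_2$ according to the spectral intervals $[0,1/n]$ and $(1/n,\infty)$ of $A$. Then
$$\|V_n\varphi(A)v_0\|\le\|\varphi(A)v_1\|+Cn^{-\nu}\|A^{-\nu}\varphi(A)v_2\|\le C\varphi_\nu(1/n).$$
Finally, by (2.3),
$$x_{n,\alpha}-x^\dagger=q_\alpha^nV_n\varphi(A)v_0+(I-q_\alpha^nV_n)(\bar x_\alpha-x^\dagger).$$
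Now (3.4) follows from Lemma 2.4. □

The analysis of [5] has a constant multiple of $q_\alpha^n$ in place of the middle term of (3.4). That bound gives no decay when $\alpha=0$.

## 4 Choice of the parameter and of the stopping index

Let $\alpha_\delta$ be the solution of $\alpha\varphi(\alpha)=\delta$. The rate obtained in [5] is $O(\varphi(\alpha_\delta))$, which is $O(\delta^{p/(1+p)})$ when $\varphi$ is a multiple of $\lambda^p$.

### 4.1 A priori choice

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold, and let $\delta>0$ be sufficiently small.*

(a) *Suppose that $\varphi(\lambda)/\lambda^\nu$ is nonincreasing for some $\nu<\nu_*(q)$, and let $n=\lceil1/\alpha_\delta\rceil$. Then $\|x^\delta_{n,\alpha}-x^\dagger\|\le C\varphi(\alpha_\delta)$ for every $\alpha\in[0,\alpha_\delta]$.*

(b) *Suppose that $\varphi$ is a multiple of $\lambda^p$ with $\nu_*(q)\le p\le1$, and let $b>p-\nu_*(q)$. Then the choice*
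$$\alpha=\delta^{1/(1+p)},\qquad n=\Big\lceil b\,\frac{\log(1/\alpha)}{\beta\alpha}\Big\rceil$$
*gives $\|x^\delta_{n,\alpha}-x^\dagger\|\le C\delta^{p/(1+p)}$.*

*Proof.* In (a) we may enlarge $\nu$ so that $\nu>1/2$. Then $\varphi_\nu(1/n)\le\varphi(\alpha_\delta)$ and $\delta\sigma_{n,\alpha}\le2\beta\varphi(\alpha_\delta)$, and (3.4) applies.

In (b) choose $\nu$ with $\max\{1/2,p-b\}<\nu<\nu_*(q)$. Then $q_\alpha^n\varphi_\nu(1/n)\le C\alpha^{b+\nu}\le C\alpha^p$ and $\delta\sigma_{n,\alpha}\le\alpha^p$, and (3.4) applies again. □

For example, $\nu_*(1/2)=0.964\ldots$. For $q=1/2$ and $p=1$, less than four percent of the steps in (1.3) are thus asymptotically sufficient.

### 4.2 Discrepancy principle

For Lavrentiev's method the usual discrepancy principle need not give convergence to $x^\dagger$ (see [7, Remark 3]). Below the threshold it does work for $\alpha=0$, and it requires no knowledge of $k_0$, $r_0$ or $\varphi$.

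**Theorem 4.2.** *Let Assumptions 2.1 and 2.2 hold, with $\varphi(\lambda)/\lambda^\nu$ nonincreasing for some $\nu<\nu_*(q)$. Let $\tau>1$, and let $n_\delta$ be the first $n\ge0$ with*
$$\|F(x^\delta_{n,0})-y^\delta\|\le\tau\delta.$$
*For sufficiently small $\delta>0$ this index exists, and*
$$n_\delta\le\frac C{\alpha_\delta},\qquad\|x^\delta_{n_\delta,0}-x^\dagger\|\le C\varphi(\alpha_\delta).$$

*Proof.* We may assume $\nu>1/2$. Write
$$e_n:=x^\delta_{n,0}-x^\dagger,\qquad s_n:=F(x^\delta_{n,0})-y^\delta,\qquad\Psi(n):=\frac{\varphi(1/n)}n+\delta.$$
By Theorem 3.2,
$$\|e_n\|\le Cn\Psi(n)\qquad\text{for }1\le n\le2/(\beta\delta). \tag{4.1}$$
Fix $q'\in(q,\theta)$. By (4.1) there are $m\ge1$ and $c\in(0,2/\beta]$, independent of $\delta$, such that $k_0\|x^\delta_{n,0}-x_0\|\le q'$ for $m\le n\le c/\delta$. All indices used below are $O(1/\alpha_\delta)$, and hence smaller than $c/\delta$ for small $\delta$.

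We have
$$s_{n+1}=\big[I-\beta M(x^\delta_{n+1,0},x^\delta_{n,0})\big]s_n,$$
so $\|s_n\|$ is nonincreasing. For $l\ge m$, Lemma 2.3 (b) gives $s_l=A\tilde e_l+y-y^\delta$ with $\|\tilde e_l\|\le2\|e_l\|$. We apply Proposition 3.1 with $S=\beta A$, together with the interpolation inequality $\|A^{1-\nu}\tilde e_l\|\le\|A\tilde e_l\|^{1-\nu}\|\tilde e_l\|^\nu$. This gives
$$\|s_n\|\le\delta+C(\|s_l\|+\delta)^{1-\nu}\Big(\frac{\|e_l\|}{n-l}\Big)^\nu\qquad(n>l\ge m). \tag{4.2}$$

Take $n=2l$. Young's inequality and (4.1) give $\|s_{2l}\|\le\frac18\|s_l\|+C\Psi(l)$. Moreover, $\Psi(l)\le4\Psi(2l)$ and $\|s_m\|\le\beta_0r_0+\delta\le C\Psi(m)$. By induction,
$$\|s_l\|\le C\Psi(l)\qquad\text{for }l=m,2m,4m,\dots.$$
Let $l$ be the first of these indices with $l\ge1/\alpha_\delta$. Then $l\le2/\alpha_\delta$ and $\Psi(l)\le2\delta$. For $\bar n=(K+1)l$, (4.2) gives $\|s_{\bar n}\|\le(1+CK^{-\nu})\delta$. Fixing $K$ with $CK^{-\nu}\le\tau-1$, we obtain $n_\delta\le\bar n\le C/\alpha_\delta$.

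Now put $n:=\max\{n_\delta,m\}\le\bar n$. Then $\|s_n\|\le\tau\delta$ and $\|e_n-e_{n_\delta}\|\le m\beta\tau\delta$, so it suffices to estimate $e_n$. By Lemma 2.3 (b), $(1-q')\|Ae_n\|\le(\tau+1)\delta$. If $P$ is the spectral projection of $A$ for $[0,\alpha_\delta]$, it follows that
$$\|(I-P)e_n\|\le C\delta/\alpha_\delta=C\varphi(\alpha_\delta).$$
Summing the iteration and using Lemma 2.3 (b) once more, we get
$$\|Pe_n\|\le\varphi(\alpha_\delta)+C\alpha_\delta\sum_{k<n}\|e_k\|+\beta n\delta.$$
Here $\|e_0\|\le C\varphi(1)$, and $\varphi(1/k)\le(\bar n/k)^\nu\varphi(\alpha_\delta)$ for $1\le k\le\bar n$. As $\nu<1$, (4.1) bounds the sum by $C(\bar n\varphi(\alpha_\delta)+\bar n^2\delta)$. Hence $\|Pe_n\|\le C\varphi(\alpha_\delta)$. □

## 5 Examples and sharpness of the estimates

The following theorem is a converse to (3.4). The numbers $\beta_0,a>0$ are arbitrary.

**Theorem 5.1.** *Let $0<q<1$ and $\nu_*(q)<\nu<1$. There are a continuously differentiable monotone operator $F:\ell^2\to\ell^2$ and points $x_0,x^\dagger$ with the following properties.*

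(a) *Assumption 2.1 holds with $r_0=1$ and $k_0=q$. The operator $A$ is compact and injective, and $x_0-x^\dagger$ is an eigenvector of $A$.*

(b) *There is $c>0$ such that, for every $\delta\in[0,1]$, some $y^\delta$ with $\|y^\delta-F(x^\dagger)\|\le\delta$ gives*
$$\|x^\delta_{n,\alpha}-x^\dagger\|\ge c\big(\alpha+q_\alpha^nn^{-\nu}+\min\{1,\delta\sigma_{n,\alpha}\}\big)\quad\text{for all }n\ge1,\ \alpha\in[0,a]. \tag{5.1}$$

*Moreover, there is $\tilde\nu(q)\in(\nu_*(q),1)$ such that for $\nu\ge\tilde\nu(q)$ all derivatives $F'(x)$ can be taken self-adjoint. As $q\to0$, both $\nu_*(q)$ and $\tilde\nu(q)$ equal $1-q^2/8+O(q^{5/2})$.*

By (a), Assumption 2.2 holds with a multiple of $\lambda^p$ for every $p\in(0,1]$.

We construct a nonlinearity which passes error from large eigenvalues to small ones, so that each coordinate is bounded below by a solution of $u=Hz$, the case of equality in the proof of (3.3). With $\gamma,\kappa,\theta$ as in (3.1), put
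$$E(\tau):=\tau^{1+\gamma/2}e^{-\kappa\tau},\qquad W(\tau):=\Big(1-\kappa+\frac\gamma\tau\Big)E(\tau),\qquad f(s):=4\kappa\gamma^2e^{-\gamma s}(\kappa+e^{-s}).$$
For $h\in(0,1/2]$, to be chosen later, let
$$f_0:=e^{6h}\Big[(1-\kappa)^2+\int_0^hf(s)\,ds\Big],\qquad f_m:=e^{6h}\int_{mh}^{(m+1)h}f(s)\,ds\quad(m\ge1).$$
The $f_m$ are positive and decreasing. Since $\int_0^\infty f=2\kappa(1-\kappa)$, we have
$$\sum_{m\ge0}f_m=L^2,\qquad L:=e^{3h}\theta. \tag{5.2}$$

**Lemma 5.2.** *There is $T>0$ such that*
$$\sum_{m\ge0,\ \tau e^{mh}\le T}f_mE(\tau e^{mh})^2\ge e^{2h}W(\tau)^2\qquad\text{for }0<\tau\le T.$$

*Proof.* Since $1-\kappa=\gamma(1+\kappa)$, we have
$$W(\tau)^2=\gamma^2\tau^\gamma\big(1+(1+\kappa)\tau\big)^2e^{-2\kappa\tau}.$$
Taking $\tau e^s$ as the variable of integration, we find for $T\ge\tau$ that
$$\int_{\log(T/\tau)}^\infty f(s)E(\tau e^s)^2\,ds=\gamma^2\tau^\gamma(1+2\tau+2\kappa T)e^{-2\kappa T}. \tag{5.3}$$
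The case $T=\tau$ gives the identity
$$W(\tau)^2=(1-\kappa)^2E(\tau)^2+\int_0^\infty f(s)E(\tau e^s)^2\,ds.$$

The function $(1+(1+\kappa)\tau)^2e^{-2\kappa\tau}$ is log-concave, so its minimum on $[0,T]$ is attained at an endpoint, which is $T$ when $T$ is large. Hence the ratio of (5.3) to $W(\tau)^2$ is $O(1/T)$, uniformly in $\tau\le T$. Choose $T$ such that this ratio is at most $1-e^{-h}$.

For $mh\le s\le(m+1)h$ we have $E(\tau e^s)^2\le e^{3h}E(\tau e^{mh})^2$. The sum in the lemma is therefore at least
$$e^{3h}\Big[(1-\kappa)^2E(\tau)^2+\int_0^{\log(T/\tau)}f(s)E(\tau e^s)^2\,ds\Big]\ge e^{2h}W(\tau)^2.\qquad\square$$

**The operators:** We write $x=(x(j))_{j\ge0}$ for elements of $\ell^2$ and $\mathbf e_j$ for the unit vectors. Inequalities between vectors are understood coordinatewise. Let
$$A\mathbf e_j:=\lambda_j\mathbf e_j,\qquad\lambda_j:=\tfrac14(1-q)\beta_0e^{-jh},\qquad x_0:=\mathbf e_0,\qquad x^\dagger:=0.$$
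Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,1/2]$ and $\chi=1$ on $[1,\infty)$. With $b_j:=h\sqrt{f_j}$ put
$$\psi_j(t):=\int_0^t\chi(s/\lambda_j^3)\big(1-\chi(s/b_j)\big)\,ds.$$
The function $\psi_j$ vanishes near $0$ and is constant on $[b_j,\infty)$. For $t\ge0$,
$$0\le\psi_j'(t)\le1,\qquad|t\psi_j''(t)|\le2\|\chi'\|_\infty,\qquad\psi_j(t)\ge\min\{t,b_j/2\}-\lambda_j^3. \tag{5.4}$$
Define
$$N_j(x):=\Big(\sum_{i=0}^jf_{j-i}\,x(i)^2\Big)^{1/2},\qquad\rho_j(x):=\psi_j(N_j(x)),\qquad\rho(x):=(\rho_j(x))_{j\ge0}.$$
By (5.2), $\sum_jN_j(x)^2=L^2\|x\|^2$, so $\rho$ maps $\ell^2$ into itself. Our two operators are
$$F_1(x):=Ax-A\rho(x),\qquad F_2(x):=Ax-\nabla g(x),\quad\text{where }g(x):=\langle Ax,\rho(x)\rangle.$$

**Lemma 5.3.** *There is an absolute constant $C_*$ with the following property. Suppose that either*

(1) *$F=F_1$ and $e^{3h}\theta\le(1-h)q$, or*

(2) *$F=F_2$, $\theta\le1/4$, $h=\sqrt\theta$ and $\theta(1+C_*\sqrt\theta)\le q$.*

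*Then $F$ is continuously differentiable, $F(0)=0$, $F'(x_0)=A$, and Assumption 2.1 holds on all of $\ell^2$ with $k_0=q$. Moreover,*
$$F(x)\le Ax-A\rho(x)\qquad\text{for }x\ge0. \tag{5.5}$$
*In case* (2) *every $F'(x)$ is self-adjoint.*

*Proof.* Each $\rho_j$ is smooth and vanishes near $\{N_j=0\}$. Where $N_j>0$, we have
$$\|\nabla N_j\|\le\sqrt{f_0},\qquad\sqrt{f_0}\,|x(j)|\le N_j, \tag{5.6}$$
and, for $i\le j$,
$$(\rho_j''v)(i)=\frac{\psi_j'(N_j)}{N_j}f_{j-i}v(i)+\Big(\psi_j''(N_j)-\frac{\psi_j'(N_j)}{N_j}\Big)\partial_iN_j\,\langle\nabla N_j,v\rangle. \tag{5.7}$$
By (5.4), (5.6) and (5.7), the gradients of $\rho_j$ and the Hessians of $x(j)\rho_j(x)$ are bounded uniformly in $j$ and $x$. Since $\sum\lambda_j<\infty$, the series for $A\rho$ may be differentiated termwise once, and the series for $g$ twice. Thus $F_1$ and $F_2$ are continuously differentiable, and both vanish at $0$.

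Let $J=J(x)$ be the Jacobian matrix of $\rho$. Then $|(Jv)(j)|\le N_j(v)$ and $\lambda_jN_j(v)\le N_j(Av)$. Hence
$$\|J\|\le L,\qquad\|AJv\|\le L\|Av\|. \tag{5.8}$$
For $x\ge0$ the entries of $J$ are nonnegative. Since $\nabla g=A\rho+J^*Ax$, this proves (5.5).

We next show that, for all $x$ and $v$,
$$\max\{\|(F'(x)-A)v\|,\|(F'(x)^*-A)v\|\}\le(1-h)q\|Av\|. \tag{5.9}$$
In case (1) this follows from $F_1'-A=-AJ$ and (5.8).

In case (2) the Hessian of $g$ is $A(J+Z)$, where
$$(Zv)(i)=\sum_{j\ge i}e^{-h(j-i)}\big[\partial_i\rho_j\,v(j)+x(j)(\rho_j''v)(i)\big].$$
In the rest of this proof $C$ denotes absolute constants. By (5.4), (5.6) and (5.7),
$$|(Zv)(i)|\le C\sqrt{f_0}\sum_{j\ge i}e^{-h(j-i)}\big(|v(j)|+|v(i)|+D_j\big), \tag{5.10}$$
where
$$D_j:=\frac{|x(j)|}{N_j(x)^2}\sum_{l\le j}f_{j-l}|x(l)||v(l)|,$$
with $D_j:=0$ if $N_j(x)=0$.

Since $\kappa\ge1/2$, we have $\gamma^2e^{-\gamma s}\le f(s)\le8\gamma^2e^{-\gamma s}$. So there is $Q>0$ with $f_m\ge Qe^{-\gamma hm}$ for $m\ge0$ and $f_m\le8Qe^{-\gamma hm}$ for $m\ge1$. Put $\xi_l:=e^{\gamma hl/2}|x(l)|$. Treating the term $l=j$ separately, we obtain
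$$D_j\le|v(j)|+8\xi_j\frac{\sum_{l\le j}\xi_l|v(l)|}{\sum_{l\le j}\xi_l^2}.$$
The weighted Hardy inequality (see [3]) states that, for $w_l>0$ and $u_l\ge0$,
$$\sum_jw_j\Big(\frac{\sum_{l\le j}w_lu_l}{\sum_{l\le j}w_l}\Big)^2\le4\sum_jw_ju_j^2.$$
We apply it with $w_l=\xi_l^2$ and $u_l=|v(l)|/\xi_l$, omitting the indices with $\xi_l=0$. This gives $\|(D_j)\|\le17\|v\|$.

Also $\sqrt{f_0}\le C\gamma\le C\theta^2$. Hence (5.10) and Young's convolution inequality yield $\|Z\|\le C\theta^2/h$. As $h=\sqrt\theta\le1/2$, there is an absolute constant $C_*$ such that
$$\|J+Z\|\le e^{3h}\theta+C\theta^{3/2}\le(1-h)\theta(1+C_*\sqrt\theta)\le(1-h)q.$$
The Hessian of $g$ is self-adjoint, so it also equals $(J+Z)^*A$. This proves (5.9) and the last assertion of the lemma.

If $|x(0)|\ge h$, then $N_j(x)\ge b_j$ for all $j$, and so $F'(x)=A$. This applies in particular to $x_0$. If $|x(0)|<h$, then $\|x-x_0\|\ge1-h$. Thus (5.9) implies Assumption 2.1 (ii) with $k_0=q$. Finally, by (5.9) and the Heinz–Kato inequality,
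$$\|F'(x)v\|^2\le4\lambda_0\|A^{1/2}v\|^2=\beta_0(1-q)\|A^{1/2}v\|^2\le\beta_0\langle F'(x)v,v\rangle.$$
This is Assumption 2.1 (i), and it implies that $F$ is monotone. □

*Proof of Theorem 5.1.* As $\nu>\nu_*(q)$, we have $\theta<q$, so case (1) of Lemma 5.3 applies for small $h$.

Let $\tilde\theta$ be the largest number in $(0,1/4]$ with $\tilde\theta(1+C_*\tilde\theta^{1/2})\le q$, and put $\tilde\nu(q):=\nu_*(\tilde\theta)$. For $\nu\ge\tilde\nu(q)$ case (2) applies. The asymptotic formulas follow from $\tilde\theta=q+O(q^{3/2})$ and $\nu_*(t)=1-t^2/8+O(t^4)$. It remains to prove (b), and the argument is the same in both cases.

For $\delta>0$ choose $l$ with $\lambda_l\le\delta$ and let $y^\delta:=\delta\mathbf e_l$. For $\delta=0$ let $y^\delta:=0$. Put $\mu_j:=\beta_\alpha\lambda_j<1$ and
$$G(x)(j):=(1-\mu_j)x(j)+\mu_j\rho_j(x).$$
If $0\le x\le z$, then $0\le G(x)\le G(z)$. By (2.1) and (5.5), the iterates $u_n:=x^\delta_{n,\alpha}$ are nonnegative and satisfy
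$$u_{n+1}\ge q_\alpha G(u_n)+\beta\alpha\mathbf e_0+\beta y^\delta. \tag{5.11}$$
We bound $\|u_n\|$ from below by a multiple of each term in (5.1).

*The first and third terms.* By (5.11), $u_n(0)\ge\beta\alpha$ for $n\ge1$. For $\delta>0$ we also have
$$u_n(l)\ge\xi_n:=\beta\delta\sum_{k<n}(q_\alpha-\beta\lambda_l)^k,$$
and $\xi_n$ increases with $n$. If $\xi_n\le1/2$, then $\xi_{k+1}\ge q_\alpha\xi_k+\beta\delta/2$ for $k<n$, so $\xi_n\ge\delta\sigma_{n,\alpha}/2$. Thus $\|u_n\|\ge\frac12\min\{1,\delta\sigma_{n,\alpha}\}$.

*The second term.* Since $b_j\ge c\lambda_j^{\gamma/2}$ and $\beta\le\beta_\alpha\le1/\beta_0$, there are $c_0>0$ and $j_0$, independent of $\alpha$, such that
$$G(x_0)(j)\ge\mu_j(b_j/2-\lambda_j^3)\ge c_0\mu_j^{1+\gamma/2}\qquad(j\ge j_0).$$
Take $T$ from Lemma 5.2. For $t\ge t_0\ge2$ define $z_t\in\ell^2$ by
$$z_t(j):=c_0t_0^{-\gamma}t^{-\nu}E(\mu_jt)=c_0(t/t_0)^\gamma\mu_j^{1+\gamma/2}e^{-\kappa\mu_jt}\qquad\text{if }\mu_jt\le T,$$
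and $z_t(j):=0$ otherwise. We take $t_0$ large, independently of $\alpha$. Then $\mu_0t_0>T$ and $z_{t_0}\le G(x_0)$. We claim that, after a further increase of $t_0$,
$$G(\zeta z_t)\ge\zeta z_{t+1}\qquad\text{for }t\ge t_0,\ 1/t\le\zeta\le1. \tag{5.12}$$

Only coordinates with $\tau:=\mu_jt\le T$ need to be checked. For such $j$ put
$$\omega:=\zeta\Big(1-\kappa+\frac\gamma\tau\Big)z_t(j)=\zeta c_0t_0^{-\gamma}t^{-\nu}W(\tau).$$
Every $m$ with $\tau e^{mh}\le T$ satisfies $m<j$, because $\mu_0t>T$. So Lemma 5.2 gives $N_j(\zeta z_t)\ge e^h\omega$.

On $(0,T]$ the function $W(\tau)$ is comparable to $\tau^{\gamma/2}$. Hence $\omega$ is comparable to $\zeta(t/t_0)^\gamma t^{-1}\mu_j^{\gamma/2}$. Using $t_0\le t\le T/\mu_j$, we get
$$c\lambda_j^{2+\gamma/2}\le\omega\le C\lambda_j^{\gamma/2}/t_0,\qquad\lambda_j\le T/(\beta t_0),$$
with constants independent of $t_0,t,j,\zeta,\alpha$. For large $t_0$ it follows that
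$$e^h\omega\le b_j/2,\qquad\lambda_j^3\le h\omega/2,\qquad\mu_j\le h(1-\kappa).$$
The first two inequalities and (5.4) give $\rho_j(\zeta z_t)\ge(1+h/2)\omega$. The third gives
$$\begin{aligned}\zeta z_{t+1}(j)&\le(1+1/t)^\gamma e^{-\kappa\mu_j}\,\zeta z_t(j)\\&\le\Big(1-\kappa\mu_j+\frac{\mu_j^2}2+\frac\gamma t\Big)\zeta z_t(j)\\&\le(1-\mu_j)\zeta z_t(j)+\mu_j(1+h/2)\omega.\end{aligned}$$
This proves (5.12).

If $q_\alpha^n<\beta\alpha$, the second term in (5.1) is bounded by a multiple of the first. Otherwise
$$q_\alpha^k\ge\max\{\beta\alpha,1-k\beta\alpha\}\ge\frac1{k+1}\qquad(1\le k\le n).$$
Then (5.11) and (5.12) with $\zeta=q_\alpha^k$ give, by induction, $u_n\ge q_\alpha^nz_{t_0+n-1}$. For every $t\ge t_0$ some $j$ satisfies $Te^{-h}<\mu_jt\le T$, so $\|z_t\|\ge ct^{-\nu}$. Hence $\|u_n\|\ge cq_\alpha^nn^{-\nu}$, and (5.1) follows. □

Since (5.1) holds for all $n$ and $\alpha$ with the same data, it restricts every a priori or a posteriori rule for choosing them.

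**Corollary 5.4.** *For the problems and data of Theorem 5.1,*
$$\inf_{n\ge0}\|x^\delta_{n,0}-x^\dagger\|\ge c\,\delta^{\nu/(1+\nu)}.$$
*Further, let $\nu<p\le1$, and let $\alpha=\alpha(\delta)\in[0,a]$ and $n=n(\delta)$ be any choices with $\|x^\delta_{n,\alpha}-x^\dagger\|=O(\delta^{p/(1+p)})$. Then*
$$\liminf_{\delta\to0}\frac{\beta\alpha n}{\log(1/\delta)}\ge\frac{p-\nu}{1+p}. \tag{5.13}$$
*For $p=1$ this forces $\alpha>0$ and $n\ge c\,\delta^{-1/2}\log(1/\delta)$ for small $\delta$.*

*Proof.* The first claim follows from (5.1) and $n^{-\nu}+\min\{1,\beta n\delta\}\ge c\,\delta^{\nu/(1+\nu)}$, the error at $n=0$ being $1$.

For the second claim put $\xi:=\beta\alpha n$. By (5.1),
$$\alpha=O(\delta^{p/(1+p)}),\qquad q_\alpha^nn^{-\nu}=O(\delta^{p/(1+p)}),\qquad\sigma_{n,\alpha}=O(\delta^{-1/(1+p)}).$$
Since $1-e^{-\xi}\ge\xi/(1+\xi)$, we have $\sigma_{n,\alpha}\ge\beta n/(1+\xi)$. Consequently,
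$$q_\alpha^n(1+\xi)^{-\nu}=O\big(\delta^{(p-\nu)/(1+p)}\big).$$
As $\alpha\to0$, we have $q_\alpha^n=e^{-(1+o(1))\xi}$. Taking logarithms gives (5.13). For $p=1$, the last claim follows from (5.13) and $\alpha=O(\sqrt\delta)$. □

The choice in Theorem 4.1 (b) satisfies $\beta\alpha n/\log(1/\delta)\to b/(1+p)$. Since $b$ may be arbitrarily close to $p-\nu_*(q)$, and $\nu$ arbitrarily close to $\nu_*(q)$, the constant $p-\nu_*(q)$ is best possible under Assumption 2.1.
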